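# THE EXACT SMOOTHNESS OF DISTRIBUTIONS OF MEANS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be the law of the mean of a Dirichlet process on $\mathbb R^d$ whose parameter $\alpha$ has total mass $\theta$ and a finite logarithmic moment. We give an expression for $\mu$ that is valid for all such $\alpha$, and determine the Sobolev spaces in which it converges by a two-sided estimate whose constants depend on $\alpha$ only through $\theta$. If $\alpha$ has compact support and $s>-1/2$, then $\mu\in H^{s+\theta}$ if and only if $\alpha\in H^s$. This equivalence fails at $s=-1/2$ in every dimension. For $d=1$, with no restriction on support or atoms, the local Hölder exponent at $x$ of the distribution function of $\mu$ equals that of $\alpha$ plus $\theta-\alpha\{x\}$.

*Key words and phrases.* Dirichlet process, distribution of random means, generalized Stieltjes transform, Hölder exponent, Sobolev space.

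## 0. Introduction

This paper concerns the law $\mu$ of $Y:=\int v\,\chi(dv)$, where $\chi$ is a Dirichlet process on $\mathbb R^d$ [Ferguson (1973)] whose parameter $\alpha$ has total mass $\theta$. Sampling adds unit atoms to $\alpha$, so results for arbitrary parameters apply to posterior as well as prior means.

For $d=1$, let $A$ and $\mathscr M$ be the distribution functions of $\alpha$ and $\mu$. The main theorem of Cifarelli and Regazzini (1990) expresses $\mathscr M$ in terms of $A$. Its principal formula, with $\tau$ the lower end of the support of $\alpha$, is

$$
\mathscr M(x)=\frac1\pi\int_\tau^x (x-u)^{\theta-1}\sin\{\pi A(u)\}\,h(u)\,du,\qquad h(u)=\exp\Big\{-\int\log|v-u|\,\alpha(dv)\Big\}.\tag{0.1}
$$

This is a fractional integral of order $\theta$, which suggests that $\mathscr M$ has $\theta$ more derivatives than $A$. The formula does not settle whether this is so. Its integrand is nonlinear and nonlocal in $A$, and $h$ is not even locally integrable near an atom of mass at least 1.

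Formulas for general parameters on the line are due to Regazzini, Guglielmi and Di Nunno (2002) and to Lijoi and Regazzini (2004); see also Cifarelli and Regazzini (1994). In several dimensions, Kerov and Tsilevich (2004) gave the underlying transform identity, and Lijoi and Regazzini (2004) proved absolute continuity in the nondegenerate case. For finitely supported parameters with integer masses, the density is a spline, whose smoothness is classical [Curry and Schoenberg (1966); Karlin, Micchelli and Rinott (1986)]. More recently, Gaffi, Lijoi and Prünster (2025) studied the recovery of $\alpha$ from $\mathscr M$, and Dolera and Favaro (2026) obtained the joint law of the mean and the variance under regularity assumptions. To our knowledge, no condition on a general parameter that is both necessary and sufficient for a prescribed smoothness of $\mu$ has been given, even for $d=1$.

Theorem 1 supplies such a condition, assuming only that $Y$ exists. It starts from an inversion formula valid for all $d$, all $\theta$ and arbitrary atoms. That formula comes from Fourier inversion in polar coordinates and is the easy part. The main assertion is that the Sobolev norm of $\mu$ of any order $\sigma>-d/2$ is equivalent to the Sobolev norm of $\alpha$ of order $\sigma-\theta$, weighted by the extension of $h^2$ to a half-plane. For compactly supported $\alpha$ it follows that

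$$
\mu\in H^{s+\theta}(\mathbb R^d)\iff\alpha\in H^s(\mathbb R^d)\qquad(s>-1/2),
$$

and that the Sobolev index increases by exactly $\theta$ whenever $\alpha$ charges no hyperplane. On the line we also obtain the local Hölder exponent of $\mathscr M$ at every point, without restriction on the support.

Several tools are borrowed. Measuring smoothness by the growth of holomorphic functions goes back to Hardy and Littlewood (1932). The reduction to one-dimensional projections is the usual one for the Radon transform [Natterer (1986)]. Our upper estimate is a weighted relative of the composition inequalities of Moser (1966). Those inequalities require bounded functions, whereas the transform here may be unbounded. The positivity of $\alpha$ takes the place of boundedness, and it also yields the lower estimate.

Section 1 fixes the notation and describes smoothness in terms of generalized Stieltjes transforms. Section 2 proves the weighted estimate. Section 3 contains the main theorem. Section 4 shows that its bounds are sharp and gives some applications.

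## 1. Preliminaries

Throughout, $\alpha$ is a Borel measure on $\mathbb R^d$ with total mass $\theta\in(0,\infty)$, subject to

**Condition $(*)$.** $\int\log(1+|v|)\,\alpha(dv)<\infty$.

This is equivalent to $\int|v|\,d\chi<\infty$ almost surely [Feigin and Tweedie (1989)].

For a finite measure $\nu$, put $\hat\nu(\xi)=\int e^{-i\xi\cdot v}\nu(dv)$. As usual, $\nu\in H^s$ means that $\int(1+|\xi|^2)^s|\hat\nu|^2d\xi<\infty$. We set

$$
\|\nu\|_s^2:=\int|\xi|^{2s}|\hat\nu(\xi)|^2\,d\xi,\qquad \operatorname{ind}\nu:=\sup\{s:\nu\in H^s\}.
$$

Every finite measure lies in $H^s$ for $s<-d/2$. For $s>-d/2$, membership is equivalent to $\|\nu\|_s<\infty$.

Let $\Sigma$ be the unit sphere with surface measure $d\omega$ (counting measure if $d=1$). Points of the right half-plane $\Pi$ are written $z=t-ix$, with $t>0$. Powers and logarithms take their principal values. For $\lambda>0$ and $\omega\in\Sigma$, the generalized Stieltjes transform of $\nu$ is

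$$
T_{\lambda,\omega}\nu(z):=\int(z+i\omega\cdot v)^{-\lambda}\nu(dv)=\frac1{\Gamma(\lambda)}\int_0^\infty\rho^{\lambda-1}e^{-\rho z}\hat\nu(\rho\omega)\,d\rho.\tag{1.1}
$$

With the parameter we associate

$$
S_\omega(z):=\exp\Big\{-\int\log(z+i\omega\cdot v)\,\alpha(dv)\Big\},\qquad h_\omega:=|S_\omega|,\qquad G_{j,\omega}:=T_{j,\omega}\alpha .
$$

The subscript $\omega$ is dropped when $d=1$ and $\omega=1$.

We use the Cifarelli–Regazzini identity in the form of Theorem 1 of Lijoi and Regazzini (2004): if $d=1$ and $(*)$ holds, then

$$
E(1+iuY)^{-\theta}=\exp\Big\{-\int\log(1+iuv)\,\alpha(dv)\Big\},\qquad u\in\mathbb R.
$$

Applied with $u=1/t$ to the image of $\alpha$ under $v\mapsto\omega\cdot v-x$, it gives $S_\omega=T_{\theta,\omega}\mu$.

Define

$$
P_{m,\omega}:=\sum_{\pi}\ \prod_{c}G_{|c|,\omega},\qquad P_{0,\omega}:=1,
$$

where $\pi$ runs over the permutations of $m$ objects and $c$ over the cycles of $\pi$. Since $S_\omega'=-G_{1,\omega}S_\omega$ and $G_{j,\omega}'=-jG_{j+1,\omega}$, induction gives

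$$
S_\omega P_{m,\omega}=(-1)^mS_\omega^{(m)}=\frac{\Gamma(\theta+m)}{\Gamma(\theta)}\,T_{\theta+m,\omega}\mu.\tag{1.2}
$$

The next two lemmas are versions of classical facts.

**Lemma 1.** *Let $\nu$ be a finite measure, $\lambda\ge1$ and $p:=2(\lambda-s)-d-1>0$. Then*

$$
\int_\Sigma\int_\Pi|T_{\lambda,\omega}\nu|^2\,t^{p-1}\,dx\,dt\,d\omega=\frac{2\pi\,\Gamma(p)}{2^p\,\Gamma(\lambda)^2}\,\|\nu\|_s^2 .
$$

*Moreover, $\nu\in H^s$ if and only if the part of this integral over $t<1$ is finite.*

**Proof.** By (1.1) and Plancherel's theorem, the integral in $x$ equals

$$
2\pi\Gamma(\lambda)^{-2}\int_0^\infty\rho^{2\lambda-2}e^{-2\rho t}|\hat\nu(\rho\omega)|^2\,d\rho .
$$

Integrate in $t$ and use $2\lambda-2-p=2s+d-1$. For the second assertion, note that $\int_0^1t^{p-1}e^{-2\rho t}dt$ is comparable to $(1+\rho)^{-p}$ and that the range $\rho\le1$ always contributes a finite amount. □

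For $\gamma>0$, the Hölder–Zygmund space $\Lambda^\gamma$ consists of the bounded continuous functions on $\mathbb R$ whose differences of step $\delta$ and some fixed order $k>\gamma$ are uniformly $O(\delta^\gamma)$. Equivalently, their $j$th Littlewood–Paley blocks are uniformly $O(2^{-j\gamma})$ [Triebel (1983)]. For noninteger $\gamma$ this is the ordinary Hölder space.

For an open interval $U$, we write $N\in\Lambda^\gamma_{\rm loc}(U)$ if $\varphi N\in\Lambda^\gamma$ for all $\varphi\in C_c^\infty(U)$. The *local Hölder exponent* $e(N,x)$ is the supremum of the $\gamma$ for which this holds for some $U\ni x$. It is 0 if there is no such $\gamma$.

**Lemma 2.** *Let $\nu$ be a finite measure on $\mathbb R$ with distribution function $N$, and let $0<\gamma<\lambda$. Then $N\in\Lambda^\gamma_{\rm loc}(U)$ if and only if $T_\lambda\nu(t-ix)=O(t^{\gamma-\lambda})$ for $0<t\le1$, locally uniformly in $x\in U$.*

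**Proof.** Suppose that $N\in\Lambda^\gamma_{\rm loc}(U)$. Let $K\subset U$ be compact, and take $\varphi\in C_c^\infty(U)$ equal to 1 near $K$. Integration by parts gives

$$
T_\lambda\nu(z)=i\lambda\int(z+iv)^{-\lambda-1}N(v)\,dv.
$$

For $x\in K$, the part $(1-\varphi)N$ contributes $O(1)$. On $\varphi N$, the operator is a constant times the Fourier multiplier $\rho^\lambda e^{-\rho t}1_{\{\rho>0\}}$, and the low frequencies contribute $O(1)$. By rescaling, this multiplier, cut off smoothly to $\rho\asymp2^j$, has a kernel of $L^1$ norm $O(2^{j\lambda}(1+2^jt)^{-\lambda})$. The high frequencies therefore contribute at most a constant times

$$
\sum_{j\ge0}2^{j(\lambda-\gamma)}(1+2^jt)^{-\lambda}=O(t^{\gamma-\lambda}).
$$

Conversely, assume the bound, and put

$$
Q_\lambda(u):=\frac1{\Gamma(\lambda)}\int_u^\infty w^{\lambda-1}e^{-w}\,dw,\qquad N_\varepsilon(x):=\frac1\pi\operatorname{Im}\int_\varepsilon^1t^{\lambda-1}T_\lambda\nu(t-ix)\,dt .
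$$

By (1.1), the Fourier transform of $N_\varepsilon'$ is $\{Q_\lambda(\varepsilon|\rho|)-Q_\lambda(|\rho|)\}\hat\nu(\rho)$. Thus, as $\varepsilon\to0$, $N_\varepsilon'$ tends in the sense of distributions to $\nu$ minus a smooth function. By hypothesis, $N_\varepsilon\to N_0$ locally uniformly on $U$. Hence $N-N_0$ is smooth on $U$.

Cauchy's estimates give $\partial_x^jT_\lambda\nu=O(t^{\gamma-\lambda-j})$, locally uniformly on $U$. For $\varphi\in C_c^\infty(U)$, the differences of $\varphi N_0$ of order $k>\gamma$ are therefore bounded by

$$
C\int_0^1t^{\gamma-1}\min\{1,(\delta/t)^k\}\,dt=O(\delta^\gamma).\qquad\square
$$

## 2. A weighted estimate for the generalized Stieltjes transform

In the two lemmas of this section, $d=1$ and $m\ge2$. They show that, in a weighted mean square, $P_m$ is comparable to its linear term $(m-1)!\,G_m$. Define on $\Pi$

$$
a_j:=t^j|G_j|,\qquad a:=\max_{1\le j<m}a_j^{1/j},\qquad b:=t^m|P_m| .
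$$

Then $a_j\le\theta$ and $a\le\max(1,\theta)$. Separating the permutations with a single cycle gives

$$
|b-(m-1)!\,a_m|\le m!\,a^m.\tag{2.1}
$$

**Lemma 3.** *For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $\theta$ and $m$, such that $a(z)\ge\varepsilon$ implies*

$$
\int_{|z'-z|<t/2}b(z')^2\,dx'\,dt'\ge c\,t^2 .
$$

**Proof.** Replacing $\alpha$ by its image under $v\mapsto(v-x)/t$, we may take $z=1$. Suppose that the assertion fails. Then there are measures $\alpha_n$ of mass $\theta$ for which $a(1)\ge\varepsilon$ and the integrals tend to 0. A subsequence converges vaguely to a measure $\alpha_\infty$ of mass at most $\theta$.

The functions $v\mapsto(z+iv)^{-j}$ vanish at infinity and are bounded by $t^{-j}$. Hence the transforms $G_j$ of $\alpha_n$ converge locally uniformly on $\Pi$ to those of $\alpha_\infty$. For the limit measure we have $a(1)\ge\varepsilon$, so $\alpha_\infty\ne0$. Also $P_m=0$ on a disc, and therefore on all of $\Pi$.

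With $G_1$ the transform of $\alpha_\infty$, put $F(z)=\exp\{-\int_1^zG_1(\zeta)\,d\zeta\}$. The induction that gave (1.2) gives $F^{(m)}=(-1)^mFP_m=0$, so $F$ is a polynomial. On the other hand,

$$
\frac d{dt}\log|F(t)|=-\int\frac{t}{t^2+v^2}\,\alpha_\infty(dv)<0,\qquad t>0 .
$$

No polynomial has strictly decreasing modulus on $(0,\infty)$. □

**Lemma 4.** *Let $2\theta+1<p<2\theta+2m-1$, and put*

$$
I:=\int_\Pi|S^{(m)}|^2\,t^{p-1}\,dx\,dt,\qquad J:=\int_\Pi h^2|G_m|^2\,t^{p-1}\,dx\,dt .
$$

*Then $C^{-1}J\le I\le CJ$, where $C$ depends only on $\theta$, $m$ and $p$. Infinite values are allowed.*

**Proof.** Let $dW=h^2t^{p-2m-1}\,dx\,dt$. By (1.2), $I=\int b^2\,dW$ and $J=\int a_m^2\,dW$. We regard functions on $\Pi$ as functions of $(x,t)$, and first prove that

$$
\int a^{2m-1}\,dW\le C_1J.\tag{2.2}
$$

Fix $1\le j<m$. The beta integral gives

$$
G_j(z)=\frac1{B(j,m-j)}\int_0^\infty w^{m-j-1}G_m(z+w)\,dw .
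$$

Substituting $w=(u-1)t$, we obtain

$$
a_j(x,t)\le C\int_1^\infty u^{-j-1}a_m(x,ut)\,du.\tag{2.3}
$$

For $u\ge1$ and real $y$ we have $|ut+iy|\le u|t+iy|$, and hence $h(x,t)\le u^\theta h(x,ut)$. With $q=(2m-1)/j>2$, a change of variable then gives

$$
\int a_m(x,ut)^q\,dW\le u^{2\theta+2m-p}\int a_m^q\,dW\le u^{2\theta+2m-p}\,\theta^{q-2}J .
$$

Since $p>2\theta+1$, we have $(2\theta+2m-p)/q<j$. Minkowski's inequality, applied to (2.3), therefore yields $\int a_j^q\,dW\le CJ$. Summing over $j$ proves (2.2). As $a$ is bounded, (2.1) and (2.2) give $I\le CJ$.

For the reverse inequality, fix $\varepsilon>0$. If $|z'-z|<t/2$, then

$$
t/2<t'<3t/2,\qquad |z-z'|<t',\qquad h(z)\le(3/2)^\theta h(z').
$$

Lemma 3 and Tonelli's theorem thus give

$$
W\{a>\varepsilon\}\le\frac1c\int t^{-2}\int_{|z'-z|<t/2}b(z')^2\,dx'\,dt'\,dW(z)\le C_\varepsilon I .
$$

On $\{a\le\varepsilon\}$, (2.1) gives $a_m^2\le2b^2+2m^2\varepsilon\,a^{2m-1}$. On the complement we use $a_m\le\theta$. By (2.2),

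$$
J\le(\theta^2C_\varepsilon+2)\,I+2m^2C_1\varepsilon\,J .
$$

Choosing $\varepsilon=1/(4m^2C_1)$ proves $J\le CI$, provided that $J$ is finite.

To remove this proviso, convolve $\alpha$ with the centered Cauchy law of scale $\delta>0$. The new parameter has mass $\theta$ and satisfies $(*)$. By the Poisson formula, its transforms are $S(z+\delta)$ and $G_j(z+\delta)$. Denote its two integrals by $I_\delta$ and $J_\delta$. The bounds

$$
h\le t^{-\theta},\qquad\int|G_m(t-ix)|^2\,dx\le C\,t^{1-2m}\tag{2.4}
$$

show that

$$
J_\delta\le C\int_0^\infty(t+\delta)^{1-2m-2\theta}t^{p-1}\,dt<\infty.
$$

Hence $J_\delta\le CI_\delta$, with $C$ independent of $\delta$. Finally, $I_\delta$ and $J_\delta$ are obtained from $I$ and $J$ by replacing $t^{p-1}$ with $(t-\delta)_+^{p-1}$. They increase to $I$ and $J$ as $\delta\downarrow0$. □

We end the section with four remarks on $h_\omega$. In the first three, $d$ is arbitrary, and $\beta$ denotes the supremum of the $\alpha$-masses of affine hyperplanes (points, if $d=1$).

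**R₁.** For $t\le1$ we have $|t+i(\omega\cdot v-x)|\le(1+|v|)(1+|x|)$, and the left side equals $t$ when $\omega\cdot v=x$. Hence, for some $c=c(\alpha)>0$,

$$
h_\omega(t-ix)\ge c\,(1+|x|)^{-\theta}\,t^{-\alpha\{\omega\cdot v=x\}} .
$$

**R₂.** For $t\le1$ and $0<\delta\le1$,

$$
h_\omega(t-ix)\le\delta^{-\theta}\,t^{-\alpha\{|\omega\cdot v-x|\le\delta\}} .
$$

The supremum over $(\omega,x)$ of the mass of this slab tends to $\beta$ as $\delta\to0$. Indeed, from any sequence of slabs with $\delta_n\to0$ we can extract one with $\omega_n\to\omega$ and $x_n\to x\in[-\infty,\infty]$. A point in infinitely many of these slabs satisfies $\omega\cdot v=x$, so the upper limit of their masses is at most $\beta$. Consequently $h_\omega\le C_\varepsilon t^{-\beta-\varepsilon}$ for $t\le1$ and every $\varepsilon>0$, uniformly in $\omega$ and $x$.

**R₃.** The functions $h_\omega$ are uniformly bounded if

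$$
\sup_{\omega,x}\int\log^+\frac1{|\omega\cdot v-x|}\,\alpha(dv)<\infty.\tag{2.5}
$$

Condition (2.5) holds whenever $\alpha$ has compact support and lies in $H^s$ for some $s>-1/2$. To see this, we may assume $s<0$. Test $\alpha$ against $\varphi((\omega\cdot v-x)/\delta)\,\psi(v^\perp)$, where $v^\perp$ is the component of $v$ orthogonal to $\omega$. Here $\varphi$ and $\psi$ are fixed nonnegative radial test functions, equal to 1 on $[-1,1]$ and on a large ball, respectively. The product has $H^{-s}$ norm $O(\delta^{s+1/2})$. Thus $\alpha\{|\omega\cdot v-x|\le\delta\}\le C\delta^{s+1/2}$ for $\delta\le1$, and integration against $d\delta/\delta$ gives (2.5).

**R₄.** The relation of $S$ to (0.1) is as follows. Let $d=1$ and $\tau>-\infty$. We have $e^{i\pi\theta/2}S(t-ix)=E(Y-x-it)^{-\theta}$. Let $\Phi_r=x_+^{r-1}/\Gamma(r)$, continued analytically in $r$ as a distribution. The standard formulas for $(x-i0)^{-\theta}$ [Gel'fand and Shilov (1964), Chapter I] show that $\operatorname{Im}\{e^{i\pi\theta/2}S(t-ix)\}$ tends, as $t\to0$, to the distribution $K=\pi\Gamma(\theta)^{-1}\Phi_{1-\theta}*\mu$. Since $\Phi_\theta*\Phi_{1-\theta}=\Phi_1$,

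$$
\mathscr M=\pi^{-1}x_+^{\theta-1}*K .
$$

If all atoms of $\alpha$ have mass less than 1, Jensen's inequality shows that the function $h$ in (0.1) is locally integrable. It dominates $|S(t-ix)|$, so $K=h\sin(\pi A)$, and (0.1) follows.

## 3. The law of the mean and its smoothness

For an integer $n\ge0$ with $\theta+n>d$, and for $\varepsilon>0$, put

$$
f_\varepsilon(y):=\frac{\Gamma(\theta)}{(2\pi)^d\,\Gamma(\theta+n-d)}\int_\Sigma\int_\varepsilon^\infty t^{\theta+n-d-1}\,(S_\omega P_{n,\omega})(t-i\omega\cdot y)\,dt\,d\omega.\tag{3.1}
$$

By (1.2), the integrand is $O(t^{-d-1})$. For $\sigma>-d/2$ and an integer $m>\sigma+d/2+1$, put

$$
\mathscr J_\sigma(\alpha):=\int_\Sigma\int_\Pi h_\omega(z)^2\,\bigg|\int\frac{\alpha(dv)}{(z+i\omega\cdot v)^m}\bigg|^2\,t^{2(m+\theta-\sigma)-d-2}\,dx\,dt\,d\omega.\tag{3.2}
$$

Both expressions are explicit in $\alpha$. By Lemma 1, deleting the factor $h_\omega^2$ from (3.2) leaves a constant multiple of $\|\alpha\|_{\sigma-\theta}^2$.

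**Theorem 1.** *Let $\chi$ be a Dirichlet process on $\mathbb R^d$ whose parameter $\alpha$ has total mass $\theta$ and satisfies Condition $(*)$. Let $\mu$ be the law of $\int v\,\chi(dv)$.*

(i) *As $\varepsilon\to0$, $f_\varepsilon\to\mu$ in the sense of tempered distributions. The convergence holds in $H^\sigma$ if and only if $\mu\in H^\sigma$.*

(ii) *For $\sigma>-d/2$ and every integer $m>\sigma+d/2+1$,*

$$
C^{-1}\mathscr J_\sigma(\alpha)\le\|\mu\|_\sigma^2\le C\,\mathscr J_\sigma(\alpha),
$$

*where $C$ depends only on $d$, $\theta$, $\sigma$ and $m$. In particular, $\mu\in H^\sigma$ if and only if $\mathscr J_\sigma(\alpha)<\infty$.*

(iii) *Suppose that $\alpha$ has compact support. For every real $s$, $\mu\in H^{s+\theta}$ implies $\alpha\in H^s$. The converse holds for every $s>-1/2$, and for every real $s$ if (2.5) is satisfied. Moreover, with $\beta$ the supremum of the $\alpha$-masses of affine hyperplanes,*

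$$
\operatorname{ind}\alpha+\theta-\beta\ \le\ \operatorname{ind}\mu\ \le\ \operatorname{ind}\alpha+\theta.\tag{3.3}
$$

(iv) *Suppose that $d=1$, with no restriction on the support. For every open interval $U$ and every $\gamma>0$,*

$$
\mathscr M\in\Lambda_{\rm loc}^{\gamma+\theta}(U)\iff A\in\Lambda_{\rm loc}^\gamma(U).
$$

*At every $x\in\mathbb R$,*

$$
e(\mathscr M,x)=e(A,x)+\theta-\alpha\{x\}.\tag{3.4}
$$

**Proof.** (i) Insert (1.2) and (1.1) into (3.1), and integrate in $t$ first. With $Q$ as in the proof of Lemma 2, this gives

$$
f_\varepsilon(y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\xi\cdot y}\,Q_{\theta+n-d}(\varepsilon|\xi|)\,\hat\mu(\xi)\,d\xi .
$$

The multiplier decays exponentially, which justifies the interchange. It increases to 1 as $\varepsilon\downarrow0$, and both assertions follow.

(ii) Put $p=2(m+\theta-\sigma)-d-1$. The conditions on $\sigma$ and $m$ say exactly that $2\theta+1<p<2\theta+2m-1$, and they force $m\ge2$. By (1.2) and Lemma 1 with $\lambda=\theta+m$, $\|\mu\|_\sigma^2$ is a constant multiple of

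$$
\int_\Sigma\int_\Pi|S_\omega^{(m)}|^2\,t^{p-1}\,dx\,dt\,d\omega .
$$

Apply Lemma 4 to the image of $\alpha$ under $v\mapsto\omega\cdot v$. Its constant does not depend on $\omega$, so integration over $\Sigma$ proves (ii).

(iii) Every finite measure lies in $H^s$ for $s<-d/2$. In proving the two implications we may therefore assume that $\sigma:=s+\theta>-d/2$. Take $m$ and $p$ as in (ii), so that $p=2(m-s)-d-1$. By (2.4), the part of (3.2) over $t\ge1$ is finite. Thus (ii) and Lemma 1 give

$$
\mu\in H^{s+\theta}\iff\int_\Sigma\int_{t<1}h_\omega^2\,|G_{m,\omega}|^2\,t^{p-1}\,dx\,dt\,d\omega<\infty,\tag{3.5}
$$

$$
\alpha\in H^{s}\iff\int_\Sigma\int_{t<1}|G_{m,\omega}|^2\,t^{p-1}\,dx\,dt\,d\omega<\infty.\tag{3.6}
$$

Let $\alpha$ be supported in $\{|v|\le R\}$. The region $|x|>R+1$ contributes a finite amount to (3.6), because $|G_{m,\omega}|\le\theta(|x|-R)^{-m}$ there. On the remaining region, $h_\omega$ is bounded below by R₁. Hence $\mu\in H^{s+\theta}$ implies $\alpha\in H^s$, and the upper bound in (3.3) follows.

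Conversely, let $\alpha\in H^s$. If $s>-1/2$, or if (2.5) holds, then $h_\omega$ is uniformly bounded by R₃. The integral in (3.5) is then finite.

For the lower bound in (3.3), let $\alpha\in H^r$ and $\sigma=r+\theta-\beta-\varepsilon$, with $\varepsilon>0$. Since $\operatorname{ind}\mu\ge-d/2$, only the case $\sigma>-d/2$ needs proof. Take $s=\sigma-\theta$ and $m$ large. By R₂, the integral in (3.5) is at most a constant times

$$
\int_\Sigma\int_{t<1}|G_{m,\omega}|^2\,t^{2(m-r)-d-2}\,dx\,dt\,d\omega .
$$

This is finite by Lemma 1, so $\mu\in H^\sigma$.

(iv) All estimates below are for $0<t\le1$ and are locally uniform in $x\in U$. Fix an integer $m>\gamma$, and put $L(z)=\int\log(z+iv)\,\alpha(dv)$, so that $S=e^{-L}$. Lemma 2, with $\lambda=m$ and with $\lambda=\theta+m$, gives

$$
A\in\Lambda^\gamma_{\rm loc}(U)\iff L^{(m)}=O(t^{\gamma-m}),\qquad \mathscr M\in\Lambda_{\rm loc}^{\gamma+\theta}(U)\iff S^{(m)}=O(t^{\gamma-m}).
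$$

Suppose that $F$ is holomorphic on $\Pi$ and $F^{(m)}=O(t^{\gamma-m})$. Taylor's formula at $t=1$ gives $F^{(j)}=O(1+\int_t^1u^{\gamma-j-1}du)$ for $0\le j<m$. Hence

$$
F=O(1),\qquad F^{(j)}=O\big(t^{-j(1-\gamma/m)}\big),\quad1\le j\le m .
$$

Every product of derivatives of $F$ whose orders add up to $m$ is therefore $O(t^{\gamma-m})$.

If $L$ satisfies the bound, the chain rule applied to $e^{-L}$ shows that $S$ does too. If $S$ satisfies it, we differentiate $L'=-S'/S$ a further $m-1$ times and use $1/S=O(1)$, which follows from R₁. This shows that $L$ satisfies the bound, and the equivalence is proved.

It remains to prove (3.4). For $0<\gamma<\theta$, Lemma 2 with $\lambda=\theta$ says that $\mathscr M\in\Lambda^\gamma_{\rm loc}(U)$ if and only if $h=O(t^{\gamma-\theta})$. The first inequality of R₂, applied on small neighborhoods of $x$, thus gives

$$
e(\mathscr M,x)\ge\theta-\alpha\{x\}.
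$$

If $\alpha\{x\}>0$, then R₁ gives the opposite inequality, and $e(A,x)=0$. If $\alpha\{x\}=0$, then $e(\mathscr M,x)\ge\theta$, and the equivalence just proved gives $e(\mathscr M,x)=\theta+e(A,x)$. □

The image of a Dirichlet process under a measurable map is a Dirichlet process with the image parameter. Theorem 1 therefore covers all finite vectors of linear functionals, and (3.3) has the following consequence.

**Corollary 1.** *Let $\chi$ be a Dirichlet process with parameter $\alpha_0$ of total mass $\theta$. Let $\psi$ be a bounded measurable map into $\mathbb R^d$ such that $\alpha_0\{\omega\cdot\psi=x\}=0$ for all $\omega\in\Sigma$ and $x\in\mathbb R$. Then the law of $\int\psi\,d\chi$ has Sobolev index $\theta+\operatorname{ind}(\alpha_0\circ\psi^{-1})$.*

## 4. Sharpness and applications

We first show that part (iii) is sharp for every $d$ and $\theta$. Let $\alpha=\alpha_1\otimes\eta$, where $\alpha_1$ is a compactly supported measure of mass $\theta$ on $\mathbb R$ and $\eta$ is a probability on $\mathbb R^{d-1}$ with a $C_c^\infty$ density. For $d=1$, omit $\eta$. If $s\le0$ and $\alpha_1\in H^s$, then $\alpha\in H^s$.

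Suppose that $\mu\in H^\sigma$. Testing against products with a fixed cutoff in the last $d-1$ variables shows that the first marginal of $\mu$ lies in $H^\sigma(\mathbb R)$. Let $h$ refer to $\alpha_1$. By (1.1) and the Cauchy–Schwarz inequality,

$$
h(t-ix)\le C+C\Big(\int_1^\infty\rho^{2\theta-2\sigma-2}e^{-2\rho t}\,d\rho\Big)^{1/2}.\tag{4.1}
$$

*The lower bound in (3.3) is attained for every $\beta\in(0,\theta]$.* Let the largest atom of $\alpha_1$ have mass $\beta$. This is then also the largest $\alpha$-mass of a hyperplane. At that atom $h\ge ct^{-\beta}$ by R₁, so (4.1) forces $\sigma\le\theta-\beta-1/2$. Since $\operatorname{ind}\alpha\ge-1/2$, the first inequality in (3.3) is an equality.

*The equivalence in (iii) fails at $s=-1/2$.* Let $\alpha_1$ have distribution function $A_1(v)=1/\log(1/v)$ on $(0,v_0]$, where $v_0=e^{-1/\theta}$. Splitting the integral at $v/2$ gives

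$$
\int_0^v\log\frac1{v-u}\,\alpha_1(du)\le\frac{\log(2/v)}{\log(1/v)}+\frac{1+\log(2/v)}{\log^2(1/v)},
$$

which is bounded on $(0,v_0]$. Thus $\alpha_1$ has finite logarithmic energy, that is, $\alpha_1\in H^{-1/2}$. Hence $\alpha\in H^{-1/2}$. On the other hand, at $x=0$ and for small $t$,

$$
\log h\ge-\int\log(t+v)\,\alpha_1(dv)\ge\int_t^{v_0}\frac{A_1(v)}v\,dv-C=\log\log\frac1t-C' .
$$

If $\mu$ belonged to $H^{\theta-1/2}$, then (4.1) would give $h=O(\sqrt{\log(1/t)})$, a contradiction.

Our first application concerns singular parameters. The correlation dimension $D(\nu)$ of a compactly supported measure is the supremum of the $r\in[0,d)$ for which $\iint|u-v|^{-r}\nu(du)\nu(dv)$ is finite. For $0<r<d$ this energy is a constant multiple of $\|\nu\|^2_{(r-d)/2}$ [Mattila (2015), Chapter 3]. Hence $D(\nu)=\min\{d,\,d+2\operatorname{ind}\nu\}$, and (3.3) yields the following statement.

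*If $\alpha$ has compact support and charges no hyperplane, then*

$$
D(\mu)=\min\{d,\ D(\alpha)+2\theta\}.
$$

Next, consider the first $d\ge2$ moments of a Dirichlet process on a bounded interval whose parameter $\alpha_0$ has a bounded density. Here $\alpha$ is the image of $\alpha_0$ under $\psi(v)=(v,\dots,v^d)$.

The polynomials $\omega\cdot\psi-x$ have sup norms on the interval that are bounded away from 0. Remez's inequality therefore gives $\alpha_0\{|\omega\cdot\psi-x|\le\delta\}\le C\delta^{1/d}$, so (2.5) holds. Since $|\psi(u)-\psi(v)|$ is comparable to $|u-v|$, the energy of $\alpha$ of order $r$ is finite exactly when $r<1$. Thus $\alpha\in H^s$ exactly when $s<-(d-1)/2$, and part (iii) gives the following.

*The joint law of these $d$ moments belongs to $H^\sigma$ if and only if $\sigma<\theta-(d-1)/2$. In particular, it has a square integrable density if and only if $\theta>(d-1)/2$.*

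Finally, let $d=1$. Part (iv) gives necessary conditions for the problem of choosing $\alpha$ so as to obtain a prescribed $\mathscr M$. The function $A$ must be infinitely differentiable on exactly the same open intervals as $\mathscr M$, and the atoms of the parameter are given by

$$
\alpha\{x\}=\max\{0,\ \theta-e(\mathscr M,x)\}.
$$

Part (iv) also describes the posterior distribution function $\mathscr M_n$ of the mean, given observations $\xi_1,\dots,\xi_n$. Let $n_x$ be the number of observations equal to $x$. Applying (3.4) to $\alpha+\sum_k\delta_{\xi_k}$, we obtain

$$
e(\mathscr M_n,x)=\begin{cases}e(\mathscr M,x)+n&\text{if }n_x=0,\\[2pt] \theta-\alpha\{x\}+n-n_x&\text{if }n_x\ge1.\end{cases}
$$

This extends the rule for the smoothness of a B-spline at a multiple knot to the posterior mean under every Dirichlet prior satisfying Condition $(*)$.

## References

CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

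CIFARELLI, D. M. and REGAZZINI, E. (1994). Correction: Distribution functions of means of a Dirichlet process. *Ann. Statist.* **22** 1633–1634.

CURRY, H. B. and SCHOENBERG, I. J. (1966). On Pólya frequency functions IV: The fundamental spline functions and their limits. *J. Analyse Math.* **17** 71–107.

DOLERA, E. and FAVARO, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

FEIGIN, P. D. and TWEEDIE, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* **105** 579–585.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GAFFI, F., LIJOI, A. and PRÜNSTER, I. (2025). Random probability measures with fixed mean distributions. *Ann. Appl. Probab.* **35**.

GEL'FAND, I. M. and SHILOV, G. E. (1964). *Generalized Functions* **1**. Academic Press, New York.

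HARDY, G. H. and LITTLEWOOD, J. E. (1932). Some properties of fractional integrals. II. *Math. Z.* **34** 403–439.

KARLIN, S., MICCHELLI, C. A. and RINOTT, Y. (1986). Multivariate splines: A probabilistic perspective. *J. Multivariate Anal.* **20** 69–90.

KEROV, S. V. and TSILEVICH, N. V. (2004). The Markov–Krein correspondence in several dimensions. *J. Math. Sci.* **121** 2345–2359.

LIJOI, A. and REGAZZINI, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* **32** 1469–1495.

MATTILA, P. (2015). *Fourier Analysis and Hausdorff Dimension.* Cambridge University Press, Cambridge.

MOSER, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations. I. *Ann. Scuola Norm. Sup. Pisa* (3) **20** 265–315.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography.* Teubner, Stuttgart.

REGAZZINI, E., GUGLIELMI, A. and DI NUNNO, G. (2002). Theory and numerical analysis for exact distributions of functionals of a Dirichlet process. *Ann. Statist.* **30** 1376–1411.

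TRIEBEL, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.
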